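\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\title{Trading Coupling Strength for Discontinuities in\\ Pulse-Coupled Oscillators on Bidirectional Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Identical pulse-coupled oscillators with the standard sawtooth phase response synchronize globally on a bidirectional cycle of $N$ nodes only under strong coupling. The coupling strength $l$, which is the largest phase shift in units of half a period, must be $1-O(1/N)$. We ask how much can be gained by redesigning the response. Consider order-preserving responses that have at most $m\geq2$ discontinuities and cause no delay in the second half of the period. We show that the infimal strength with which such a response globally synchronizes all bidirectional cycles of up to $N$ nodes is
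\[
1-\Theta\bigl(\min\{m/N,\ (m/N^2)^{1/3},\ 1\}\bigr).
\]
An order-preserving response with finitely many discontinuities that works for every $N$ must have $l\geq1$. This barrier disappears when order preservation is dropped. For each $l\in(2-\sqrt2,1)$, a single piecewise linear response with two discontinuities and an irrational slope synchronizes every bidirectional cycle, from every initial condition, in finite time.
\end{abstract}

\section{Introduction}
\label{sec.int}
Pulse-coupled oscillators (PCOs) model cardiac pacemaker cells and flashing fireflies \cite{MS}, and they provide simple clock synchronization protocols for wireless networks \cite{KKBT,PC}. In such a protocol the phase response curve (PRC) is chosen by the designer. One would like it to synchronize the network from every initial condition while changing each clock by only a small amount at a time.

Mirollo and Strogatz \cite{MS} proved synchronization from almost every initial condition for all-to-all excitatory networks. For delay-advance PRCs, synchronization holds on every rooted graph if the initial phases lie in an open half circle \cite{PC}. Global synchronization is known on chains and directed trees for any coupling strength in $(0,1)$ \cite{GW}, and on trees of maximum degree three with shifts of at most a quarter period \cite{Lyu}. Cycles are harder because they carry rotating waves, whose existence and local stability have been studied in \cite{DPA,Dror,GE}. The global results known to us for phase-only oscillators on long cycles use strong coupling \cite{NWD,NWD2} or random pulse emission \cite{JPC,KKBT}. The closest result is that of N\'u\~nez, Wang and Doyle \cite{NWD}. For the sawtooth PRC, whose largest shift is $l$ half periods, they found that the critical coupling on the bidirectional cycle of $N\geq4$ nodes is
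\begin{equation}
l^*(N)=\frac{N-\sqrt{N^2-4(N-2)}}{2}=1-\frac1N+O(N^{-2}).
\label{eq.lstar}
\end{equation}
Other PRCs were left for future work.

In this work we study how far (\ref{eq.lstar}) can be lowered by changing the PRC. We keep the model of \cite{NWD}: identical deterministic oscillators, with no delays and no state other than the phase. Strength is measured by the largest phase shift. We first treat order-preserving responses that cause no delay in the second half of the period, a class that contains the sawtooth and the responses of \cite{MS} apart from their behavior at phase zero. In this class the possible gain is governed by the number $m$ of discontinuities, and we determine it up to absolute constants. With $m$ bounded, the order $1/N$ in (\ref{eq.lstar}) cannot be improved. Each further discontinuity is worth about $1/N$ until $m$ is of order $\sqrt N$, and a gain bounded away from zero takes order $N^2$ discontinuities. The reason is arithmetic. A wave fits on some cycle of at most $N$ nodes when its wave number is a fraction with denominator at most $N$, and the response has to jump over all such fractions. We then show that a response with one order-reversing branch can give all of its waves the same irrational wave number. As a consequence, any strength in $(l^*(4),1)=(2-\sqrt2,1)$ suffices for all bidirectional cycles at once.

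Section \ref{sec.pre} fixes notation. Section \ref{sec.model} describes the model and two families of solutions that do not synchronize. Section \ref{sec.main} states and proves the main results. Section \ref{sec.num} works through examples, and Section \ref{sec.con} concludes. The longer auxiliary proofs are in the Appendix.

\section{Preliminaries}
\label{sec.pre}
\subsection{Basic notation and definitions}
Phase and time are normalized so that the natural period is $1$. The phases of \cite{NWD} are $2\pi$ times ours. The left limit of $F$ at $x$ is written $F(x^-)$, with $F(0^-):=F(0)$.

The Farey set $\mathcal F_N$ consists of the rationals in $[0,1]$ with denominator at most $N$. A \emph{gap} of $\mathcal F_N$ is an open interval $(k'/n',k/n)$ between consecutive elements, written in lowest terms. Every gap satisfies \cite[Ch.~III]{HW}
\begin{equation}
kn'-k'n=1,\qquad n+n'>N.
\label{eq.farey}
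\end{equation}

\subsection{Hybrid systems and graphs}
Solutions are understood in the hybrid sense of \cite{GST}. They alternate between continuous flow and instantaneous jumps, and several jumps may occur in succession at one instant of ordinary time. When the jump map is set-valued, every choice of values gives a solution. A solution is maximal if it has no proper extension.

For $n\geq4$, $C_n$ denotes the bidirectional cycle with node set $\mathbb Z/n\mathbb Z$, in which node $i$ hears the pulses of nodes $i-1$ and $i+1$. An \emph{arc} is a set of consecutive nodes.

\section{Pulse-coupled oscillator networks}
\label{sec.model}
\subsection{Model}
It is convenient to combine the PRC and its gain into the map that sends the phase before a pulse to the phase after it.

\begin{defn}[Response]
A \emph{response} is a right-continuous map $F:[0,1]\to[0,1]$ with left limits, such that $F(0)=0$, $F(1)=1$, and $F$ is continuous outside a finite subset of $(0,1)$. Its PRC is $F(x)-x$, its \emph{latency} is $s(x):=1-F(x)$, and its \emph{strength} is
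\[
l(F):=2\sup_{x\in[0,1]}|F(x)-x|.
\]
The response is \emph{order-preserving} if $F$ is nondecreasing.
\end{defn}

The latency is the time from hearing a pulse to firing, if no other pulse intervenes. The network on $C_n$ has state $x\in[0,1]^n$ and flows according to $\dot x_i=1$. When $x_i=1$, oscillator $i$ fires:
\begin{equation}
x_i^+=0,\qquad x_j^+\in\{F(x_j^-),F(x_j)\}\quad\text{for } j=i\pm1,
\label{eq.model}
\end{equation}
and the other phases are unchanged. Oscillators that are at phase $1$ together fire one after another, in any order. This is the hybrid model of \cite{NWD}, including its set-valued treatment of discontinuities. The sawtooth used there is
\begin{equation}
F_l(x)=\begin{cases}(1-l)x,&x<1/2,\\ 1-(1-l)(1-x),&x\geq1/2,\end{cases}
\qquad l\in(0,1].
\label{eq.saw}
\end{equation}
It is order-preserving, has one discontinuity, and has strength $l(F_l)=l$.

\begin{defn}[Global synchronization]
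Let $\mathcal S$ be the set of states whose phases are all equal modulo $1$. A response \emph{synchronizes} $C_n$ if every maximal solution, from every initial condition, converges to $\mathcal S$. It does so \emph{in finite time} if every maximal solution eventually stays in $\mathcal S$.
\end{defn}

\begin{rem}
The lower bounds below use only solutions that always choose $F(x_j)$ in (\ref{eq.model}), and the constructions work for all choices. Hence the results also hold for the single-valued model $x_j^+=F(x_j)$.
\end{rem}

\subsection{Solutions that do not synchronize}
For $u\in(0,1)$ put $w(u):=u-F(s(u))$. Where $s(u)>0$ and $w(u)>0$, define the \emph{period} and the \emph{wave number}
\begin{equation}
T(u):=2s(u)+w(u),\qquad \nu(u):=\frac{s(u)}{T(u)}\in(0,\tfrac12).
\label{eq.nu}
\end{equation}

\begin{prop}
\label{prop.obs}
Let $F$ be a response and let $u\in(0,1)$.
\begin{enumerate}
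\item[(a)] If $s(u)>0$, $w(u)>0$ and $n\nu(u)$ is an integer, then $F$ does not synchronize $C_n$.
\item[(b)] If $F$ is order-preserving, $0<s(u)\leq u$ and $s(s(u))\leq u$, then $F$ does not synchronize $C_4$.
\end{enumerate}
\end{prop}

The solutions in (a) are the classical rotating waves \cite{GE}. For the sawtooth and $\nu=1/n$ they are the worst case identified in \cite{NWD}. Those in (b) come from the two-oscillator firing map \cite{MS}. Appendix \ref{app.obs} verifies both.

\section{Coupling strength for global synchronization on cycles}
\label{sec.main}
Let $\mathcal P_m$ be the set of order-preserving responses that have at most $m$ discontinuities and satisfy $F(x)\geq x$ for $x>1/2$. No sign is imposed on the PRC in the first half of the period. Define
\[
l_m(N):=\inf\{l(F):F\in\mathcal P_m\text{ synchronizes }C_n\text{ for all }4\leq n\leq N\}.
\]
Since $l^*$ is increasing, $l^*(N)$ is the corresponding quantity for the family (\ref{eq.saw}), which lies in $\mathcal P_1$.

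\begin{thm}
\label{thm.trade}
Let $N\geq36$, $m\geq2$ and $g:=\min\{m/N,\,(m/N^2)^{1/3},\,1\}$. Then
\begin{equation}
\frac{g}{576}\leq1-l_m(N)\leq24\,g .
\label{eq.trade}
\end{equation}
The right-hand inequality also holds for $m=1$. If $2\leq m\leq\frac12\sqrt N-1$, then, with an absolute constant $C$,
\begin{equation}
\frac{m-1}{N}\leq1-l_m(N)\leq\frac{m+C\sqrt m}{N}.
\label{eq.sharp}
\end{equation}
\end{thm}

When one response must serve all sizes, the sign condition in $\mathcal P_m$ can be dropped, and half of the response is completely determined.

\begin{thm}
\label{thm.rigid}
If an order-preserving response $F$ synchronizes $C_n$ for every $n\geq4$, then $F=1$ on $[1/2,1]$. Thus $F$ agrees there with the sawtooth at full coupling, and $l(F)\geq1$.
\end{thm}

Order preservation is essential in both theorems.

\begin{thm}
\label{thm.irr}
Let $\kappa>0$ and $0<r<1/2$, and let $\theta$ satisfy
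\begin{equation}
\kappa\theta<r<\theta<(1+\kappa)r,\qquad(1+\kappa)\theta<1.
\label{eq.par}
\end{equation}
The response
\begin{equation}
F(x)=\begin{cases}x,&0\leq x<r,\\ 1-\kappa x,&r\leq x<\theta,\\ 1,&\theta\leq x\leq1\end{cases}
\label{eq.irr}
\end{equation}
has strength $2(1-\theta)$. It synchronizes $C_N$ if and only if $\kappa/(1+\kappa)\notin\mathcal F_N$, and then it does so in finite time. In particular, for every $l\in(2-\sqrt2,1)$ there is a response of strength $l$, with two discontinuities, that synchronizes $C_N$ in finite time for every $N\geq4$.
\end{thm}

The proofs rest on three lemmas. The first says that the wave number of an order-preserving response has to decrease at a definite rate.

\begin{lem}
\label{lem.disp}
Let $F$ be order-preserving, and let $J\subseteq(0,1)$ be an open interval on which $s>0$ and $w>0$. For $u<u'$ in $J$,
\begin{equation}
u'-u\leq T(u')\Bigl(1-\frac{\nu(u')}{\nu(u)}\Bigr).
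\label{eq.disp}
\end{equation}
Moreover, $\nu$ is continuous on $J$ except possibly at the discontinuities of $F$ in $J$ and at one further point for each discontinuity of $F$ in $s(J)$.
\end{lem}

\begin{proof}
Both $s$ and $F\circ s$ are nonincreasing, so $w(u')-w(u)\geq u'-u$. Since $1/\nu=2+w/s$,
\[
\frac1{\nu(u')}-\frac1{\nu(u)}\geq\frac{w(u')-w(u)}{s(u')}\geq\frac{u'-u}{s(u')}.
\]
Multiplying by $s(u')=T(u')\nu(u')$ gives (\ref{eq.disp}). Suppose that $s$ is continuous at $u$ but $F\circ s$ is not. Then $d=s(u)$ is a discontinuity of $F$. As $F$ is right-continuous and $s$ is nonincreasing, $s<d$ to the right of $u$. For a given $d$ this happens at no more than one $u$.
\end{proof}

Both of our constructions have the following form.

\begin{defn}[Relay response]
Let $0<r<1/2$ and $r<\theta<1$. Suppose that a response has $F(x)=x$ on $[0,r)$ and $F=1$ on $[\theta,1]$. Let $\Gamma$ be the closure of $\{(u,s(u)):r\leq u<\theta\}$, and let $\sigma:=\max\{s:(u,s)\in\Gamma\}$. We call $F$ a \emph{relay response} if
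\begin{equation}
\sigma<r,\qquad\theta+\sigma<1,\qquad u+s>\theta\quad\text{for all }(u,s)\in\Gamma.
\label{eq.relay}
\end{equation}
\end{defn}

A relay response ignores early pulses, passes on intermediate ones after a positive latency, and passes on late ones at once. On $[r,\theta)$ its PRC is $1-u-s(u)\in(0,1-\theta)$. Hence it never delays a phase, and
\begin{equation}
l(F)=2(1-\theta).
\label{eq.strength}
\end{equation}
The second lemma is the global step. It shows that a solution which does not synchronize eventually consists of $k$ fronts that circulate in one direction through $n$ groups of oscillators.

\begin{lem}
\label{lem.red}
Consider a maximal solution on $C_N$ with a relay response. Either it eventually stays in $\mathcal S$, or there are integers $1\leq k<n\leq N$ and times $t(i,j)$, defined for all $(i,j)\in\mathbb Z^2$ with $ki+nj$ sufficiently large, such that
\begin{gather}
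t(i+n,j)=t(i,j+k),\label{eq.per}\\
(u_{i,j},s_{i,j}):=\bigl(t(i-1,j)-t(i,j-1),\ t(i,j)-t(i-1,j)\bigr)\in\Gamma.\label{eq.kin}
\end{gather}
\end{lem}

Recursions of the type (\ref{eq.kin}) are familiar from models of reentry in rings of cardiac tissue \cite{IG}. The third lemma gives staircases for which (\ref{eq.per}) and (\ref{eq.kin}) have no solution, periodic in time or not.

\begin{lem}
\label{lem.stair}
Let $r=\beta_0<\beta_1<\dots<\beta_p=\theta$, and let $F$ be a relay response with $s=\lambda_q$ on $[\beta_{q-1},\beta_q)$ for $1\leq q\leq p$. Suppose that
\begin{enumerate}
\item[(i)] $\beta_{q-1}+\lambda_q>\beta_{q+1}+\lambda_{q+1}$ for $1\leq q<p$;
\item[(ii)] no interval $[\beta_{q-1}/\lambda_q,\ \beta_q/\lambda_q]$ contains a ratio $h/k$ of positive integers with $h\leq N$;
\item[(iii)] $\beta_q\notin\mathbb Q\lambda_q+\mathbb Q\lambda_{q+1}$ for $1\leq q<p$.
\end{enumerate}
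Then $F\in\mathcal P_{p+1}$, and $F$ synchronizes each of $C_4,\dots,C_N$ in finite time.
\end{lem}

Lemmas \ref{lem.red} and \ref{lem.stair} are proved in Appendices \ref{app.red} and \ref{app.stair}.

\begin{rem}
For a relay response, $\mathcal S$ is Lyapunov stable. Indeed, suppose that all phases lie in an interval of the circle shorter than $\min\{r,1-\theta\}$. A pulse is then either ignored or moves the receiver onto the sender, so the interval does not grow. Hence the convergence proved for our constructions is global asymptotic stability of $\mathcal S$.
\end{rem}

\begin{proof}[Proof of Theorem \ref{thm.trade}]
Steps \emph{i)} to \emph{iii)} prove the right-hand inequalities, and steps \emph{iv)} and \emph{v)} the left-hand ones.

\medskip\noindent\emph{i) Reduction to Farey gaps.}
Let $m\geq1$, and let $F\in\mathcal P_m$ synchronize $C_4,\dots,C_N$. Put $\varepsilon:=(1-l(F))/2\leq1/2$. We may assume that $\varepsilon>0$. Fix $\eta\in(0,1)$ and let $J:=(\frac12,\frac12+(1-\eta)\varepsilon)$. For $u\in J$ we have $u\leq F(u)\leq u+\frac12-\varepsilon$, so
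\[
\eta\varepsilon<s(u)\leq1-u<u.
\]
Proposition \ref{prop.obs}(b) now forces $s(s(u))>u$, that is, $F(s(u))<1-u$. Hence $w>0$ on $J$. Using $w\leq u$ and $w=(1-2\nu)T$, we obtain on $J$
\begin{equation}
T\leq\frac32,\qquad T\leq\frac{1/2+\varepsilon}{1-2\nu},\qquad\nu>\mu:=\frac23\eta\varepsilon.
\label{eq.bounds}
\end{equation}

By Proposition \ref{prop.obs}(a), $\nu$ takes no value in $\mathcal F_N$. (For the value $1/3$ use $C_6$.) Since $J$ and $s(J)$ are disjoint, Lemma \ref{lem.disp} shows that $\nu$ has at most $m$ discontinuities. Therefore, outside a finite subset of $J$, the values of $\nu$ lie in a family $\mathcal G$ of at most $m+1$ gaps, each of which is met by $\nu(J)$.

Assume that $\mu\geq1/N$, and let $\gamma=(k'/n',k/n)\in\mathcal G$. Then $k'\geq1$. By (\ref{eq.farey}), the ratio of the lower endpoint to the upper one is $1-1/(kn')\geq1/2$. In particular, both endpoints exceed $\mu/2$. Also,
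\[
kn'(k+k')>k(k'n+k'n')>kk'N,\qquad\text{so}\qquad\frac1{kn'}<\frac1N\Bigl(\frac1k+\frac1{k'}\Bigr).
\]
Let $T_\gamma$ be the supremum of $T$ on $\{u\in J:\nu(u)\in\gamma\}$. By (\ref{eq.disp}), this set has diameter at most $T_\gamma/(kn')$. Summing over the gaps gives
\begin{equation}
(1-\eta)\,\varepsilon N\leq\sum_{\gamma\in\mathcal G}T_\gamma\Bigl(\frac1k+\frac1{k'}\Bigr).
\label{eq.sum}
\end{equation}

\medskip\noindent\emph{ii) The right-hand side of (\ref{eq.trade}).}
We show that $\varepsilon\leq12g$. This is clear if $\varepsilon<3/N$, because $g\geq1/N$. Otherwise take $\eta=1/2$, so that $\mu=\varepsilon/3\geq1/N$. Then (\ref{eq.bounds}) and (\ref{eq.sum}) give $\varepsilon N\leq3\Sigma$, where $\Sigma:=\sum_{\mathcal G}(1/k+1/k')$ is a sum of at most $4m$ reciprocals. Hence $\varepsilon\leq12m/N$.

At most $2k/\mu$ fractions with numerator $k$ exceed $\mu/2$, and each is an endpoint of at most two gaps. Separating the numerators that are at most a real number $K>0$ from the others, we get
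\[
\Sigma\leq\frac{4K}{\mu}+\frac{4m}{K}.
\]
The choice $K=\sqrt{m\mu}$ yields $\varepsilon N\leq24\sqrt{3m/\varepsilon}$, that is, $\varepsilon\leq12(m/N^2)^{1/3}$. Together with $\varepsilon\leq1/2$, these bounds give $\varepsilon\leq12g$.

\medskip\noindent\emph{iii) The right-hand side of (\ref{eq.sharp}).}
By step \emph{ii)}, and by enlarging $C$, we may assume that $m\geq64$. We may also assume that $2\varepsilon N\geq m$. Take $\eta=m^{-1/2}\leq1/8$, so that $\mu N\geq\sqrt m/3>1$. Since $m^2\leq N$, step \emph{ii)} gives $\varepsilon\leq12/m$.

Each gap in $\mathcal G$ has $k+k'>\frac\mu2(n+n')>\mu N/2$, so its larger numerator exceeds $\sqrt m/12$. The larger numerators therefore contribute $O(\sqrt m)$ to (\ref{eq.sum}). It remains to bound the terms $T_\gamma/k_0$, where $k_0=\min\{k,k'\}$.
\begin{itemize}
\item If $k_0\geq3$, the term is at most $1/2$.
\item If $\gamma\subseteq(0,2\eta)$, then by (\ref{eq.bounds}) it is at most $(\frac12+\varepsilon)/(1-4\eta)=\frac12+O(\eta)$.
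\item In every other case, $\gamma$ has an endpoint that exceeds $\eta$ and has numerator $1$ or $2$. There are at most $6/\eta$ such gaps, and each contributes at most $3/2$.
\end{itemize}
Thus $(1-\eta)\varepsilon N\leq m/2+O(\sqrt m)$, and so $1-l(F)=2\varepsilon\leq(m+O(\sqrt m))/N$.

\medskip\noindent\emph{iv) A staircase.}
Fix an integer $1\leq K\leq N$, and put $\delta:=1/(KN)$ and $M:=\lfloor\frac12\sqrt{KN}\rfloor$. Let $\mathcal R_K$ be the set of reduced fractions $b/a\in(0,1/3]$ with $b\leq K$ and $a\leq M$. We claim that
\begin{equation}
1-l_{p+1}(N)\geq\frac{p}{KN}\qquad\text{for }1\leq p\leq|\mathcal R_K|.
\label{eq.constr}
\end{equation}
Choose $f_1>\dots>f_p$ in $\mathcal R_K$ and $r\in(0,1/2)$. Set
\[
\beta_q:=r(1+\delta)^q,\qquad\theta:=\beta_p,\qquad\lambda_q:=f_q\beta_{q-1}.
\]
The numbers $\lambda_q$ will be perturbed below. We have
\[
f_q-f_{q+1}\geq M^{-2}\geq4\delta>2\delta+\delta^2+\delta f_{q+1},
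\]
and the inequality between the outer terms is equivalent to condition (i) of Lemma \ref{lem.stair}. In particular the $\lambda_q$ decrease, so $\sigma=\lambda_1\leq r/3$. From $p\delta\leq M/N\leq1/2$ we get $\theta\leq r\sqrt e<5/6$, and hence $\theta+\sigma<1$. From $f_p\geq1/M>\delta$ we get $\beta_{p-1}+\lambda_p>\theta$, and (i) then gives $\beta_{q-1}+\lambda_q>\theta$ for every $q$. Thus (\ref{eq.relay}) holds.

If $f_q=b/a$, the interval in condition (ii) is $[a/b,(1+\delta)a/b]$. If $h/k>a/b$ and $h\leq N$, then $ak\leq bh-1$, so
\[
\frac{h/k}{a/b}\geq\frac{bh}{bh-1}>1+\frac1{bh}\geq1+\delta.
\]
Hence the interval contains no forbidden ratio other than its left endpoint. Only finitely many forbidden ratios exceed $1$. Decreasing every $\lambda_q$ by a sufficiently small positive amount therefore establishes (ii), and it preserves the strict inequalities (i) and (\ref{eq.relay}). Condition (iii) excludes only countably many hyperplanes in the space of vectors $(\lambda_1,\dots,\lambda_p)$, so it can be met as well.

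Lemma \ref{lem.stair} and (\ref{eq.strength}) give $l_{p+1}(N)\leq2-2r(1+\delta)^p$. Letting $r\uparrow1/2$ proves (\ref{eq.constr}).

\medskip\noindent\emph{v) Choice of $K$.}
We have $|\mathcal R_1|=\lfloor\frac12\sqrt N\rfloor-2$. Taking $K=1$ and $p=m-1$ in (\ref{eq.constr}) proves the left-hand side of (\ref{eq.sharp}). Taking $K=p=1$ gives $1-l_m(N)\geq1/N$ for all $m\geq2$, which proves (\ref{eq.trade}) for $36\leq N\leq576$.

Now let $N>576$ and $1\leq K\leq N/576$. Then $M\geq12K$ and $M\geq\frac25\sqrt{KN}$. The inverse squares of the primes sum to less than $1/2$, so at least $KM/2$ of the pairs $(b,a)$ with $b\leq K$ and $a\leq M$ are coprime. At most $3K^2\leq KM/4$ of them have $a<3b$. Hence $|\mathcal R_K|\geq K\sqrt{KN}/10$. With $p=\min\{m-1,|\mathcal R_K|\}$, (\ref{eq.constr}) yields
\[
1-l_m(N)\geq\min\Bigl\{\frac{m}{2KN},\ \frac1{10}\sqrt{\frac KN}\Bigr\}.
\]
Let $K_0:=(m^2/N)^{1/3}$. If $K_0\leq1$, the choice $K=1$ gives at least $m/(10N)$. If $1<K_0\leq N/576$, the choice $K=\lfloor K_0\rfloor$ gives at least $(m/N^2)^{1/3}/15$. If $K_0>N/576$, the choice $K=\lfloor N/576\rfloor$ gives at least $\min\{g/2,1/340\}$. Each of these is at least $g/576$.
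\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.rigid}]
Let $\theta:=\min\{x:F(x)=1\}$, and suppose that $\theta>1/2$. Take any $u\in(1/2,\theta)$, so that $s(u)>0$.

If $w(u)>0$, then $w>0$ on $(u,\theta)$, because $w$ is increasing. By Lemma \ref{lem.disp}, $\nu$ is then strictly decreasing and piecewise continuous on $(u,\theta)$. It therefore takes a rational value, which contradicts Proposition \ref{prop.obs}(a). So $w(u)\leq0$, which means that $s(s(u))\leq1-u<u$. Proposition \ref{prop.obs}(b) now forces $s(u)>u$, and hence $F(u)<1/2$. By monotonicity,
\[
F<1/2\ \text{ on }[0,\theta),\qquad F=1\ \text{ on }[\theta,1].
\]

We show that such a response does not synchronize $C_8$. Put $y_0:=1/2$, and put $y_{q+1}:=F(y_q)+1/2$ as long as $y_q<\theta$. All these numbers lie in $[1/2,1)$. Let $P\in\{1,2,\dots,\infty\}$ be the first index with $y_P\geq\theta$.

Consider two arcs that each fire in unison with period $1$, half a period apart, and that are separated by one \emph{loose} oscillator. Say that the loose oscillator is \emph{started} by an arc when it hears that arc at phase $y_0$. It then hears the two arcs alternately, at phases $y_0,y_1,\dots$, and it stays silent until it hears a pulse at phase $y_P$. At that instant it fires and joins the arc that sent the pulse. Its neighbor in the other arc hears it at phase $y_0$ and becomes the new loose oscillator. There are three cases.
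\begin{itemize}
\item If $P=\infty$, the loose position never moves.
\item If $P$ is odd, it alternates between two adjacent nodes.
\item If $P$ is even, it moves by one node, away from the starting arc, every $P/2$ time units.
\end{itemize}
Now take the initial state $(1,1,1,\frac12,\frac12,\frac12,\frac12,y_1)$, with arcs $A=\{1,2,3\}$ and $B=\{5,6,7\}$. Node $4$ is started by $A$ at time $0$, and node $8$ behaves as if it had been started by $B$ at time $-1/2$. If $P$ is even, the two loose positions move around the cycle in the same direction at the same speed. In all three cases each arc keeps at least two members. So at all times there are two oscillators half a period apart, which is a contradiction.

Hence $\theta\leq1/2$, and $F(1/2)=1$ gives $l(F)\geq1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.irr}]
Here $\Gamma=\{(u,\kappa u):r\leq u\leq\theta\}$ and $\sigma=\kappa\theta$. By (\ref{eq.par}), $F$ is a relay response, so its strength is given by (\ref{eq.strength}). Let $\nu_0:=\kappa/(1+\kappa)$. Every $(u,s)\in\Gamma$ satisfies $s=\nu_0(u+s)$.

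Suppose that some maximal solution on $C_N$ does not eventually stay in $\mathcal S$. The times given by Lemma \ref{lem.red} then satisfy
\[
t(i,j)-t(i-1,j)=\nu_0\bigl(t(i,j)-t(i,j-1)\bigr).
\]
Fix a large $j_0$, and sum over $1\leq i\leq n$ and $j_0<j\leq j_1$. By (\ref{eq.per}),
\[
\sum_{j=j_0+1}^{j_1}\bigl(t(0,j+k)-t(0,j)\bigr)=\nu_0\sum_{i=1}^n\bigl(t(i,j_1)-t(i,j_0)\bigr).
\]
The increments of $t$ in either index are bounded, and those in $j$ exceed $\theta$. As $j_1\to\infty$, the left side is $k\,t(0,j_1)+O(1)$, the right side is $\nu_0n\,t(0,j_1)+O(1)$, and $t(0,j_1)\to\infty$. Hence $\nu_0=k/n\in\mathcal F_N$.

Conversely, let $\nu_0=k/n$ with $n\leq N$. Since $\kappa<1$, we have $n\geq3$. Choose $u\in(r,\theta)$, and put $s=\kappa u$ and $T=u+s$, so that $ns=kT$. Divide $C_N$ into $n$ nonempty arcs, and let arc $i$ fire at the times $is+T\mathbb Z$. The pulse from arc $i+1$ reaches arc $i$ at phase $s<r$ and is ignored. The pulse from arc $i-1$ arrives at phase $u$, and its receiver fires $s$ later. The rest of arc $i$ is then at phase $T\in(\theta,1)$ and fires at the same instant. This is a periodic solution outside $\mathcal S$.

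For the last assertion take $\kappa=\sqrt2-1$, $\theta=1-l/2\in(1/2,1/\sqrt2)$ and any $r\in(\theta/\sqrt2,1/2)$. Then (\ref{eq.par}) holds and $\nu_0$ is irrational.
\end{proof}

\begin{rem}
Conditions (\ref{eq.par}) imply $\theta^2<r<1/2$, so $2-\sqrt2$ is the limit of the family (\ref{eq.irr}). We do not claim that it is optimal among all responses. Note also that our constructions reduce the size of the phase shifts and not the slope of the PRC. As in \cite{MS}, an oscillator close to firing is absorbed by an incoming pulse.
\end{rem}

\section{Numerical examples}
\label{sec.num}
The values in this section come from direct evaluation of the formulas above. They are not used in any proof.

For $N=250$, the sawtooth needs $l>l^*(250)\approx0.99597$. The staircase with $K=1$ and $p=5$ has six discontinuities, and its strength can be taken arbitrarily close to $2-1.004^5\approx0.97984$. The response (\ref{eq.irr}) with
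\[
\kappa=\sqrt2-1,\qquad r=0.499,\qquad\theta=0.7
\]
has strength $0.6$, and it synchronizes this cycle and every other.

Table \ref{tab.run} follows this last response on $C_4$ from the wave-like state $(0.51,0.34,0.17,1)$. Here $\nu_0\approx0.293$ lies between $1/4$ and $1/3$. While the front circulates through four groups, it arrives at later and later phases, until two groups merge. With three groups it arrives earlier and earlier, until it falls in the refractory interval and is lost. The next firing synchronizes the network.

\begin{table}[ht]
\centering
\begin{tabular}{ccl}
Time & Firing & Effect\\ \hline
$0$ & $4$ & node $1$ hears at phase $0.510$, latency $0.211$\\
$0.211$ & $1$ & node $2$ hears at phase $0.551$, latency $0.228$\\
$0.440$ & $2$ & node $3$ hears at phase $0.610$, latency $0.252$\\
$0.692$ & $3$ & node $4$ hears at phase $0.692$, latency $0.287$\\
$0.979$ & $4,1$ & node $1$ is absorbed at phase $0.768$; node $2$ hears at $0.539$\\
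$1.202$ & $2$ & node $3$ hears at phase $0.510$, latency $0.211$\\
$1.413$ & $3$ & node $4$ hears at phase $0.435$ and ignores the pulse\\
$1.979$ & all & node $2$ is absorbed; node $3$ hears two pulses and fires
\end{tabular}
\caption{A solution on $C_4$ with the response (\ref{eq.irr}) of strength $0.6$.}
\label{tab.run}
\end{table}

\section{Conclusions}
\label{sec.con}
We have determined, up to constant factors, how far the critical coupling of \cite{NWD} for bidirectional cycles of up to $N$ nodes can be lowered by order-preserving responses that cause no delay in the second half of the period. With $m\geq2$ discontinuities, the distance from full coupling is of order $\min\{m/N,(m/N^2)^{1/3},1\}$. No order-preserving response with finitely many discontinuities and strength below $1$ serves all sizes. One order-reversing branch of irrational slope removes this obstruction, and any strength in $(2-\sqrt2,1)$ is then enough.

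Several questions remain open. We do not know whether Theorem \ref{thm.trade} holds without the sign condition, or for a single cycle size. We have not bounded the synchronization time. It would also be interesting to find the least strength with which a response with finitely many discontinuities can synchronize all cycles.

\appendix
\section*{Appendix}
\section{Proof of Proposition \ref{prop.obs}}
\label{app.obs}
(a) Write $s,w,T$ for the values at $u$. Since $F(s)<u<1$, we have $s<1$. Let oscillator $i$ fire at the times $is+T\mathbb Z$. This is consistent on $C_n$ because $ns\in T\mathbb Z$. After firing, oscillator $i$ hears $i+1$ at phase $s$ and moves to $F(s)$. A time $w$ later it hears $i-1$ at phase $u$ and moves to $1-s$. It fires after a further time $s$, which completes the period $T$. The schedule is therefore a periodic solution. It is not in $\mathcal S$, because $i$ has phase $u\in(0,1)$ when $i-1$ fires.

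(b) The latency is nonincreasing, so it maps $I:=[s(u),u]\subset(0,1)$ into $[s(u),s(s(u))]\subseteq I$. Start from $(1,1,y,y)$ with $y\in I$. Nodes $1$ and $2$ fire, and nodes $3$ and $4$ hear one pulse each. After a time $s(y)$ the state is $(s(y),s(y),1,1)$. By induction, whenever one pair fires, the other pair has its phase in $I$. Hence the solution does not converge to $\mathcal S$. \qed

\section{Proof of Lemma \ref{lem.red}}
\label{app.red}
A relay response never delays a phase and ignores pulses below phase $r$. Hence every oscillator fires by time $1$, and its consecutive firings are between $r$ and $1$ apart. In particular, the solution exists for all $t\geq0$ and firing instants do not accumulate. If all oscillators ever fire at the same instant, the solution stays in $\mathcal S$ from then on. Assume that this never happens, and consider times $t>1$.

The \emph{age} of an oscillator is the time since it last fired. At a firing instant, ages are those just before the instant. An oscillator is \emph{armed} if a pulse has changed its phase since it last fired. Phase is always at least age, with equality for an unarmed oscillator. An oscillator that hears a pulse at a phase above $\theta$ fires at that instant. An armed oscillator has phase at least $1-\sigma>\theta$. It therefore fires within time $\sigma$, and it fires at once if it hears another pulse.

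\medskip\noindent\emph{i) The number of blocks does not increase.}
A \emph{block} is a maximal arc of oscillators with the same last firing time. There are always at least two blocks. The idea of counting blocks, although their membership may change, appears in \cite{DPA} for a linear PRC.

At a firing instant, call the maximal arcs of firing oscillators \emph{components}. The first member of a component to fire is its \emph{initiator}. The initiator has heard no pulse at this instant, so it reached phase $1$ by flowing. Either it is unarmed and has age $1$, or it was armed at age $u$ and now has age $u+s$, for some $(u,s)\in\Gamma$. In both cases its age exceeds $\theta$.

A block of age above $\theta$ that meets a component, or is adjacent to one, is contained in that component. So every component contains the whole block of its initiator. Consequently no component lies strictly inside a block, and the nonfiring part of each block is an arc or is empty. After the instant, the blocks are the components and these nonempty remainders. Thus the number of blocks cannot increase, and it is unchanged only if each component contains exactly one whole block.

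From some time $t_0$ on, the number of blocks is a constant $n$ with $2\leq n\leq N$. Label the blocks cyclically by $\mathbb Z/n\mathbb Z$. At each firing instant, a component inherits the label of the whole block that it contains, and we say that this block \emph{fires}. Remainders keep their labels. This preserves the cyclic order of the labels. An oscillator changes label only when it fires, and a block can only shrink while it does not fire. We now consider times after $t_0+2$, when the age of each block is the time since it last fired.

\medskip\noindent\emph{ii) Three rules for blocks.}
\begin{enumerate}
\item[(A)] \emph{When a block fires, its age exceeds $\theta$, while its neighbors do not fire and have age at most $\theta$. Adjacent blocks fire alternately.}

The first statement holds because the component contains only one whole block. If a block fired twice with no firing of a neighbor in between, that neighbor would have age above $\theta$ at the second firing.

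\item[(B)] \emph{If $B$ fires at time $t$ and a neighbor $B'$ has age above $r$, then $B'$ fires in $(t,t+\sigma]$.}

Let $z$ be the end of $B'$ that faces $B$ just after time $t$. It has heard a pulse at a phase above $r$, so it is armed and fires at some $t'\in(t,t+\sigma]$. Suppose that $B'$ does not fire in $(t,t']$. Then $z$ is still that end of $B'$ just before $t'$. The component of $z$ at time $t'$ contains a whole block but not all of $B'$, so it contains $B$. This contradicts alternation.

\item[(C)] \emph{If a block fires at time $t$ with age $T\neq1$, then one of its neighbors fired at a time $t-s$ with $(T-s,s)\in\Gamma$.}

The initiator belongs to this block. It was armed at a time $t-s$ with $(T-s,s)\in\Gamma$. At that instant it was adjacent to a component and did not fire, so a neighboring block fired.
\end{enumerate}
Whenever a neighbor has the property in (C), we say that the firing is \emph{driven} by that neighbor.

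\medskip\noindent\emph{iii) Every sufficiently late firing is driven.}
By (C), it suffices to exclude consecutive firings of a block $B$ at times $t-1$ and $t$. Suppose that they occur, and let a neighbor fire at the time $t-\alpha$ between them. By (A), $1-\alpha\leq\theta$, so $\alpha>\sigma$. By (B), the age $1-\alpha$ of $B$ at that time is therefore at most $r$. Thus $\alpha\geq1-r>r$, and (B) shows that the neighbor fires again in $(t,t+\sigma]$.

This applies to both neighbors. By alternation, these are their only firings between $t$ and the next firing of $B$, and they occur when $B$ has age at most $\sigma<r$. So the next firing of $B$ is not driven, and by (C) it occurs at $t+1$. The neighbors then have age at least $1-\sigma>\theta$, which contradicts (A).

\medskip\noindent\emph{iv) All sufficiently late firings are driven from the same side.}
Call a firing of block $i$ \emph{forward} if it is driven by block $i-1$. Fix a firing at a time $t_1$ from which step \emph{iii)} applies. After rotating and reflecting the labels, we may assume that it is a forward firing of block $0$.

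Suppose that block $i$ has a forward firing at time $t\geq t_1$, with associated pair $(u,s)\in\Gamma$. The firing of block $i-1$ at time $t-s$ comes $u\geq r>\sigma$ after the previous firing of block $i$, so it is not driven by block $i$. The next firing of block $i-1$ is not driven by block $i$ either, because block $i-1$ has age $s<r$ at time $t$. Hence the firings of block $i-1$ immediately before and immediately after $t$ are forward, provided that they are not earlier than $t_1$. By (A), the second of them occurs after $t+\theta-\sigma$.

Put $\tau_0:=t_1$, and let $\tau_{a+1}$ be the first firing of block $-a-1$ after $\tau_a$. By alternation, each firing of block $-a-1$ in $[t_1,\tau_a)$ immediately precedes a firing of block $-a$ in $[t_1,\tau_a]$. Induction on $a$ now shows that all firings of block $-a$ in $[t_1,\tau_a]$ are forward, and that $\tau_a\geq t_1+a(\theta-\sigma)$. Since $\theta>\sigma$ and labels are taken modulo $n$, all firings from $t_1$ on are forward.

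\medskip\noindent\emph{v) Indexing the firings.}
Let $t(0,0)<t(0,1)<\cdots$ be the firings of block $0$ from $t_1$ on. For $i\geq1$, let $t(i,j)$ be the first firing of block $i\bmod n$ after $t(i-1,j)$. By alternation, $t(i,0),t(i,1),\dots$ are consecutive firings of that block, and $t(i,j-1)<t(i-1,j)<t(i,j)$. All these firings are forward, so (\ref{eq.kin}) holds for $i,j\geq1$.

The times $t(n,j)$ are consecutive firings of block $0$. Hence $t(n,j)=t(0,j+k)$ for some $k\geq1$, and (\ref{eq.per}) follows for $i,j\geq0$. Moreover,
\[
k\theta<t(0,1+k)-t(0,1)=t(n,1)-t(0,1)\leq n\sigma,
\]
so $k<n$. Finally, the translation by $(n,-k)$ preserves $ki+nj$, and (\ref{eq.per}) extends $t$ uniquely to all pairs for which $ki+nj$ is sufficiently large. \qed

\section{Proof of Lemma \ref{lem.stair}}
\label{app.stair}
By (i), the $\lambda_q$ are strictly decreasing, and by (\ref{eq.relay}), $\theta<1-\lambda_q<1$. So $F$ is nondecreasing, satisfies $F(x)\geq x$, and is discontinuous only at $\beta_0,\dots,\beta_p$. Thus $F\in\mathcal P_{p+1}$.

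Suppose that a maximal solution on one of $C_4,\dots,C_N$ does not eventually stay in $\mathcal S$. Take $k$, $n\leq N$ and $t(i,j)$ from Lemma \ref{lem.red}. Call a pair $(i,j)$ \emph{late} if $ki+nj$ is sufficiently large. For late pairs, (\ref{eq.per}) and (\ref{eq.kin}) give
\begin{gather}
u_{i,j}=u_{i-1,j}+s_{i-1,j}-s_{i,j-1},\label{eq.rec}\\
\sum_{a=1}^n s_{i+a,j}=\sum_{b=1}^k\bigl(u_{i,j+b}+s_{i,j+b}\bigr).\label{eq.close}
\end{gather}
The \emph{level} of $(i,j)$ is the index $q$ with $s_{i,j}=\lambda_q$. At level $q$ we have $u_{i,j}\in[\beta_{q-1},\beta_q]$. Let $L$ be the largest level that occurs for arbitrarily large $ki+nj$. No late pair has a level above $L$.

\medskip\noindent\emph{i) Level $L$ persists along diagonals.}
Let $(i,j)$ be late and of level $L$. The pair $(i-1,j+1)$ is also late, since $k<n$. If its level were below $L$, condition (i) would give
\[
u_{i-1,j+1}+s_{i-1,j+1}>\beta_L+\lambda_L.
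\]
Then (\ref{eq.rec}) would give $u_{i,j+1}>\beta_L$, which is impossible. So on each diagonal $D_d:=\{(i,j):i+j=d\}$, traversed with increasing $j$, level $L$ persists once it is reached at a late pair.

\medskip\noindent\emph{ii) Propagation across diagonals.}
Choose $d_0$ such that $D_{d_0}$ eventually has level $L$, and put $v_j:=u_{d_0-j,j}$. Then $v_j\in[\beta_{L-1},\beta_L]$ for large $j$. We claim that, for each $d\geq d_0$, we have $u_{d-j,j}=v_j$ for large $j$, and the level on $D_d$ is eventually constant and equal to $L$ or $L-1$.

Assume this for $d$, and let $(i,j)\in D_{d+1}$ with $j$ large. Both $(i-1,j)$ and $(i,j-1)$ lie on $D_d$, so their latencies cancel in (\ref{eq.rec}), and $u_{i,j}=v_j$. Hence $(i,j)$ has level $L$, or it has level $L-1$ and $v_j=\beta_{L-1}$. By step \emph{i)}, the level on $D_{d+1}$ is eventually constant. This proves the claim.

By (\ref{eq.per}), every late pair has the same values of $u$, $s$ and $ki+nj$ as a pair on one of the diagonals $D_{d_0},\dots,D_{d_0+n-k-1}$. So the claim describes all late pairs.

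\medskip\noindent\emph{iii) The fronts cannot close up.}
Suppose that one of these diagonals eventually has level $L-1$. Then $L\geq2$ and $v_j=\beta_{L-1}$ for all large $j$, so every late pair has $u_{i,j}=\beta_{L-1}$. Equation (\ref{eq.close}) gives $k\beta_{L-1}\in\mathbb Z\lambda_{L-1}+\mathbb Z\lambda_L$, contrary to condition (iii).

Otherwise every late pair has level $L$, and (\ref{eq.close}) gives
\[
\frac{n-k}{k}=\frac1{k\lambda_L}\sum_{b=1}^ku_{i,j+b}\in\Bigl[\frac{\beta_{L-1}}{\lambda_L},\frac{\beta_L}{\lambda_L}\Bigr],
\]
contrary to condition (ii). \qed

\end{document}
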